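# The Ben Rebea Theorem for Every Uniform Clique Capacity

Claude

*Autonomous unpublished manuscript*

**Abstract.** The stable sets of a graph are the nonnegative integer vectors that put at most one unit on each clique. For *quasi-line graphs*, Eisenbrand, Oriolo, Stauffer and Ventura described their convex hull by clique family inequalities. We ask what happens when each clique may carry $k$ units.

For every quasi-line graph and every positive integer $k$, we show that the convex hull is described by nonnegativity, clique and suitably rounded clique family inequalities. A linear function can be maximized over it in polynomial time, with $k$ given in binary. The description contains the Ben Rebea theorem and the Cornuéjols–Pulleyblank theorem on triangle-free 2-matchings as special cases. For *claw-free graphs*, where the case $k=1$ is polynomial, we prove that the weighted problem is NP-hard for every fixed $k\ge2$.

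## 1 Introduction

A graph is *claw-free* if no neighborhood contains a stable set of size three, and *quasi-line* if every neighborhood is the union of two cliques. Line graphs are quasi-line, and quasi-line graphs are claw-free. Much of matching theory extends along this chain. The weighted stable set problem is polynomial on claw-free graphs [16, 17, 20], see also [8]. Edmonds' description of the matching polytope [6] extends to the stable set polytope $STAB(G)$ of a quasi-line graph. This is the *Ben Rebea theorem*, conjectured by Oriolo [18] and proved by Eisenbrand, Oriolo, Stauffer and Ventura [7], building on work of Chudnovsky and Seymour [3]. Later work has treated claw-free graphs with stability number at least four [10].

Matching theory also extends in a second direction, in which the nodes receive a capacity larger than one. This suggests the following definition. A *$k$-packing* of $G=(V,E)$ is a vector $x\in\mathbb Z^V_{\ge0}$ such that $x(K)=\sum_{v\in K}x(v)\le k$ for every clique $K$. Let $STAB_k(G)$ be the convex hull of the $k$-packings. It is the integer hull of $k\,QSTAB(G)$, where $QSTAB(G)$ is defined by the nonnegativity and clique inequalities.

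These polytopes are not obtained from the case $k=1$ by scaling. For instance, let $G$ be the line graph of a simple cubic graph without a perfect matching. Then the all-ones vector is a 3-packing, but it does not even lie in $STAB(G)+2\,QSTAB(G)$.

Three earlier results come close to our subject.

- Cornuéjols and Pulleyblank [4] described the convex hull of the triangle-free 2-matchings, where an edge may be taken twice. In our terms, $STAB_2(G)=2\,QSTAB(G)$ for line graphs.
- Shepherd's theorem on near-bipartite graphs [22] gives, by antiblocking duality, the vertices of $QSTAB(G)$ for quasi-line $G$. It thus tells when $k\,QSTAB(G)$ is already integral.
- Theorem 4 of [7] concerns the integer hull of $\{x\ge0\mid Ax\le k\mathbf 1\}$, for a circular ones matrix $A$ and *arbitrary* $k$. Its nontrivial facets have two consecutive coefficients. Related results are in [11] and, for covering, in [2].

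The last result is applied to graphs in [7] only for $k=1$. In that case, any family of cliques covering the edges defines the same integer points. For $k\ge2$ this fails, even in a circular interval graph. Place six vertices on a circle and let any three consecutive ones form an interval. One unit on every second vertex then puts at most two units on each interval, but three on a clique.

### The Question

Let $\mathcal F$ be a family of cliques, with repetitions allowed, and let $p\ge2$ be an integer. Write $k|\mathcal F|=p\beta+r$ with integers $\beta$ and $0\le r<p$. Let $V_{p-1}$ and $V_{\ge p}$ be the sets of vertices lying in exactly $p-1$ and in at least $p$ members of $\mathcal F$. We call

$$(p-r-1)\,x(V_{p-1})+(p-r)\,x(V_{\ge p})\le(p-r)\,\beta \tag{1}$$

a *clique family inequality at capacity $k$*. For $k=1$ it is Oriolo's inequality.

**Question 1.** Let $G$ be quasi-line and let $k$ be a positive integer. Is $STAB_k(G)$ described by the following system?

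(i) $x(v)\ge0$ for each vertex $v$;

(ii) $x(K)\le k$ for each clique $K$;

(iii) the inequalities (1) with $r\ne0$.

To our knowledge this question has not been considered before. We prove that the answer is yes (Theorem 5), and we obtain a polynomial algorithm (Theorem 6). For odd $k\ge3$, the description appears to be new already for line graphs (Corollary 1). We then show that finding a maximum weight $k$-packing of a claw-free graph is NP-hard for each fixed $k\ge2$ (Theorem 7). Thus the two classes, which are both tractable for stable sets, separate as soon as the capacity exceeds one.

Section 2 reduces the question to circular interval graphs and compositions of strips. The first class is treated in Section 3 by the slicing method of [1, 7]. Most of the work concerns the second class and is done in Section 4.

### Cutting Planes

Inequality (1) is a split cut of $k\,QSTAB(G)$. To see this, put $s=x(V_{p-1})$ and $t=s+x(V_{\ge p})$, so that its left-hand side is $(p-r)t-s$. If $t\le\beta$, this is at most $(p-r)\beta$. If $t\ge\beta+1$, we use $pt-s\le k|\mathcal F|$ to obtain the bound $k|\mathcal F|-r(\beta+1)=(p-r)\beta$.

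In particular, (1) is valid for $STAB_k(G)$. Our description therefore shows that, for quasi-line $G$, every positive integer multiple of $QSTAB(G)$ has split rank at most one.

## 2 From Quasi-Line Graphs to Circles and Strips

We write $\chi^U$ for the characteristic vector of $U$ and $P_I$ for the integer hull of $P$. We use the standard weighted coloring and clique cover theorems for perfect graphs [21].

A *circular interval graph* is given by points on a circle and a set of intervals of the circle. Two points are adjacent if some interval contains both.

A *strip* is a graph $S$ with linearly ordered vertices, in which the segment between any two adjacent vertices, ends included, is a clique. It comes with two cliques, called its *ends*: an initial segment $X$ and a final segment $Y$, possibly empty. Strips are interval graphs and hence perfect.

To form a *composition of strips*, take disjoint strips and assign each end to a *node*. The two ends of a strip may have the same node. The union $C_u$ of the ends assigned to $u$ is the *hub* of $u$, and edges are added to make each hub a clique. Every such composition is quasi-line.

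Two disjoint cliques $A,B$ form a *nonlinear homogeneous pair* if $G[A\cup B]$ contains an induced 4-cycle, and each other vertex is adjacent to all or none of $A$ and to all or none of $B$.

**Theorem 1** ([3], in the form of [15, Theorem 4]). *A connected quasi-line graph without a nonlinear homogeneous pair is a circular interval graph or a composition of strips.*

An *odd cover* is a pair $(\mathcal F,T)$, where $\mathcal F$ is a family of an odd number of cliques and each vertex of $T\subseteq V$ lies in at least two members of $\mathcal F$. Members may be empty or repeated.

**Theorem 2** ([3], see [7, Theorem 2]). *Let $G$ be a connected quasi-line graph that is not a fuzzy circular interval graph. Then $STAB(G)$ consists of the points of $QSTAB(G)$ that satisfy $x(T)\le(|\mathcal F|-1)/2$ for all odd covers $(\mathcal F,T)$.*

We need only one fact about fuzzy circular interval graphs: they contain no induced 5-cycle together with a further vertex that has no neighbor on it. Indeed, the class is hereditary, and its members without an induced 4-cycle are circular interval graphs [7, Lemma 1]. In a circular interval graph, the intervals containing the edges of an induced 5-cycle cover the circle.

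The next lemma carries the edge deletion idea of [7, Theorem 1] over to capacity $k$.

**Lemma 1.** *Let $G$ be quasi-line with a nonlinear homogeneous pair $A,B$, and let $c\in\mathbb R^V$. There is an edge $e$ such that $G-e$ is quasi-line and has the same maximum $c$-weight of a $k$-packing as $G$.*

*Proof.* Choose nonadjacent $a^*\in A$ and $b^*\in B$ for which $\mu=c(a^*)+c(b^*)$ is largest. The vertices of an induced 4-cycle in $A\cup B$ split into two nonadjacent pairs, and also into two edges between $A$ and $B$. One of these edges, $e=ab$, therefore has $c(a)+c(b)\le\mu$. Put $G'=G-e$.

Every $k$-packing of $G$ is one of $G'$. Conversely, let $x$ be a $k$-packing of $G'$, and let $\omega$ be its largest value on a clique of $G'[A\cup B]$. This graph is perfect, so the restriction of $x$ to it is a sum of $\omega$ stable sets. Replace each of these sets that has two elements by $\{a^*,b^*\}$, and call the resulting vector $\tilde x$.

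We have $c\tilde x\ge cx$, $\tilde x(A)=x(A)$ and $\tilde x(B)=x(B)$. Moreover, $\tilde x$ is at most $\omega$ on each clique of $G[A\cup B]$. Let $K$ be a clique of $G$ that meets $A\cup B$, and put $K'=K\setminus(A\cup B)$. If $K$ meets both $A$ and $B$, then $K'$ is complete to $A\cup B$, and $\tilde x(K)\le x(K')+\omega\le k$. If it meets only $A$, say, then $\tilde x(K)\le x(K'\cup A)\le k$. So $\tilde x$ is a $k$-packing of $G$.

To show that $G'$ is quasi-line, it suffices to consider a vertex $v$ that lies in $A$, lies in $B$, or is complete to $A\cup B$. The first two cases are symmetric. If $v\in A$, partition $N_G(a)$ into cliques $K_1,K_2$ with $b\in K_2$. If $v$ is complete to $A\cup B$, partition $N_G(v)$ into cliques $K_1,K_2$ with $a^*\in K_1$ and $b^*\in K_2$. In both cases, $(K_1\setminus B)\cup A$ and $(K_2\setminus A)\cup B$ are cliques of $G'$ that cover the neighbors of $v$. □

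The following observation will be used for both classes in Theorem 1.

**Lemma 2.** *If $G$ is quasi-line, $q\in QSTAB(G)$ and $q(V)\le2$, then $q\in STAB(G)$.*

*Proof.* Let $f$ be a maximum fractional matching in the complement of $G$, with vertex capacities $q$. By duality, its value $|f|$ equals $qy$ for a fractional vertex cover $y$ of the complement, which we may take with values in $\{0,\frac12,1\}$. Let $U_0$ and $U_{1/2}$ be the sets where $y$ is $0$ and $\frac12$. In $G$, the set $U_0$ is a clique that is complete to $U_{1/2}$.

We claim that $2q(U_0)+q(U_{1/2})\le2$. If $U_0=\emptyset$, this holds by hypothesis. Otherwise $U_{1/2}$ lies in a neighborhood and is a union of two cliques, so the claim follows by adding two clique inequalities.

Hence $|f|\ge q(V)-1$. Now $q$ is the combination of stable pairs given by $f$, plus a nonnegative combination of single vertices. The coefficients sum to $q(V)-|f|\le1$. □

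## 3 Slicing Circular Interval Graphs

Let $G$ be a circular interval graph with vertices $1,\dots,n$ in circular order. Let $\mathcal J$ consist of the nonempty vertex sets of its intervals. We may assume that they cover $V$. Put

$$P=\{x\ge0\mid x(J)\le k\text{ for all }J\in\mathcal J\}.$$

For each integer $\beta$, the slice $\{x\in P\mid x(V)=\beta\}$ is integral [1], [7, Section 3].

The next lemma is essentially contained in Sections 3–5 of [7]. The clique family form is derived there only for $k=1$, so we give the argument for general $k$.

**Lemma 3.** *Suppose that $z\in P$ satisfies* (iii) *for all families with members in $\mathcal J$, and let $\beta=\lfloor z(V)\rfloor$. Then $z$ is a convex combination of integer points $x\in P$ with $x(V)\in\{\beta,\beta+1\}$.*

*Proof.* Write $z(V)=\beta+\lambda$. Since the slices are integral, we may assume $0<\lambda<1$, and it suffices to find $u$ with

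$$0\le u\le z,\qquad u(V)=\lambda(\beta+1),\qquad z(J)-(1-\lambda)k\le u(J)\le\lambda k\quad(J\in\mathcal J). \tag{2}$$

Indeed, $u/\lambda$ and $(z-u)/(1-\lambda)$ then lie in the slices $\beta+1$ and $\beta$.

In terms of the partial sums of $u$, (2) is a system of difference constraints. Its digraph has node set $\mathbb Z_n$ and the following arcs:

- for each vertex $v$, *short* arcs $(v-1,v)$ of cost $z(v)$ and $(v,v-1)$ of cost $0$;
- for each $J=\{i+1,\dots,j\}$, a *forward* arc $(i,j)$ of cost $\lambda k$ and a *backward* arc $(j,i)$ of cost $(1-\lambda)k-z(J)$, both running along $J$.

Call a closed walk *bad* if its cost is less than $p\lambda(\beta+1)$, where $p$ is its winding number. Suppose that (2) is infeasible, so that a bad walk exists. Without the constraints $u(J)\le\lambda k$, the system is solved by $u=z-\frac{(1-\lambda)\beta}{\beta+\lambda}z$. Hence each bad walk has a forward arc.

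Take a bad walk with as few backward arcs as possible. If it has one, then it contains a forward arc $(i,j)$, followed by zero or more short arcs and then by a backward arc $(j',i')$. Lift this subwalk to $\mathbb Z$, and let $s$ denote the partial sums of the periodic extension of $z$. The subwalk costs at least

$$k+\max\{0,s(j')-s(j)\}-\bigl(s(j')-s(i')\bigr)\ \ge\ \max\{0,s(i')-s(i)\},$$

because $s(j')-s(i')\le k$ and $s(j)-s(i)\le k$. The right-hand side is the cost of the direct path of short arcs from $i$ to $i'$. Substituting this path contradicts our choice.

So there is a bad walk without backward arcs, and hence also a bad simple cycle without them. Let $p$ be its winding number, let $\mathcal F$ consist of the intervals of its forward arcs, and let $W$ be the set of $v$ for which it uses the short arc $(v-1,v)$. With $a=p(\beta+1)-k|\mathcal F|$, we have

$$\sum_{J\in\mathcal F}\chi^J+\chi^W\ge p\mathbf 1,\qquad z(W)<\lambda a .$$

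Thus $a>0$. Furthermore,

$$p(\beta+\lambda)\le k|\mathcal F|+z(W)<p(\beta+1)-(1-\lambda)a,$$

which gives $a<p$. So $k|\mathcal F|=p\beta+r$ with $0<r=p-a<p$. At $z$, the left-hand side of (1) is at least $a\,z(V)-z(W)>a\beta$, a contradiction. □

It remains to deal with the cliques that lie in no interval. On the high slices they are harmless, by Katona's circle argument [14].

**Lemma 4.** *Every integer point $x\in P$ with $x(V)\ge2k$ is a $k$-packing.*

*Proof.* Replace each vertex $v$ by $x(v)$ consecutive copies, and number the copies around the circle modulo $x(V)$. Copies of equal or adjacent vertices have cyclic distance at most $k-1$. Consider the copies of the vertices of a clique, and suppose that one of them has number $0$. The others lie in the $k-1$ pairs $\{j,j-k\}$ with $1\le j<k$. The elements of a pair have cyclic distance $k$, so at most one of them occurs. □

**Theorem 3.** *If $G$ is a circular interval graph, then $STAB_k(G)=P_I\cap k\,QSTAB(G)$, and this polytope is described by* (i)–(iii).

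*Proof.* Let $z\in k\,QSTAB(G)$ satisfy (iii) for the families with members in $\mathcal J$. These inequalities are valid for $P_I$, so both claims follow once we show that $z\in STAB_k(G)$. If $z(V)\le2k$, then Lemma 2 gives $z\in k\,STAB(G)\subseteq STAB_k(G)$. Otherwise we apply Lemmas 3 and 4. □

## 4 The Polytope of a Composition of Strips

In this section $G$ is a composition of strips. We first normalize the composition. If a vertex lies in both ends of a strip, then these ends cover the strip, and the vertex can be made a strip of its own without changing $G$. If both ends of this one-vertex strip have the same node, we make one of them empty.

We may therefore assume that each strip is of one of two kinds. A *link* is a single vertex that lies in two different hubs. A *proper* strip has disjoint ends $X,Y$, and we write $M$ for the set of its remaining vertices. For $u\ne v$, the set $Z_{uv}=C_u\cap C_v$ consists of the links between $u$ and $v$.

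### Skew Cliques

A clique is *plain* if it lies in a hub or is a clique of one of the strips, using only edges of that strip. Otherwise it is *skew*. A skew clique $K$ has one of three types, and to each we attach a *block* $B(K)\supseteq K$.

**Type A.** $K$ consists of links. Their pairs of nodes intersect pairwise but have no common node, so they form a triangle $uvw$. Put $B(K)=Z_{uv}\cup Z_{uw}\cup Z_{vw}$.

**Type B.** $K$ meets a proper strip $S$ and has a vertex outside $S$. Each vertex of $K\cap S$ then lies in exactly one hub, and this hub contains $K\setminus S$. Since $K$ is skew, it meets both $X$ and $Y$, these ends have different nodes $u,v$, and $K\setminus S\subseteq Z_{uv}$. Note that $K\cap M=\emptyset$ and that $(K\cap S)\cup M$ is a clique of $S$. Put $B(K)=S\cup Z_{uv}$.

**Type C.** $K$ lies in a proper strip $S$. Then both ends of $S$ have the same node, and $K$ meets each of $X$, $M$ and $Y$. Put $B(K)=S$.

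A block is a union of strips. It meets three, two or one hubs, according to its type.

**Lemma 5.** *Let $K$ and $K'$ be skew cliques.*

(a) *If $q\in QSTAB(G)$, then $q(K)+q(B(K))\le3$.*

(b) *If $B(K)$ and $B(K')$ are different and intersect, then $\chi^K+\chi^{K'}\le\chi^{C_u}+\chi^{C_v}$ for two nodes $u,v$.*

*Proof.* (a) We give three cliques that cover $B(K)$ once and $K$ twice. For type A, take the three hubs. For type B, take the two hubs and $(K\cap S)\cup M$. For type C, take the hub, the segment from the first vertex of $K$ to the last vertex of $K\cap M$, and the segment from the first vertex of $K\cap M$ to the last vertex of $K$.

(b) A proper strip lies in at most one block, and two different triangles share at most one pair of nodes. So the blocks intersect in a single set $Z_{uv}$. Then $K\cup K'\subseteq C_u\cup C_v$ and $K\cap K'\subseteq C_u\cap C_v$. □

### Odd Covers

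For $q\in QSTAB(G)$, the *defect* of an odd cover $(\mathcal F,T)$ is $|\mathcal F|-2q(T)$. For odd $k$, the point $x=kq$ satisfies

$$x(T)\le\frac{k|\mathcal F|-1}{2} \tag{3}$$

if and only if the defect is at least $1/k$. Inequality (3) follows from (1) with $p=2$ and from nonnegativity.

We use two operations, which make sense in any graph. First, we can *trim* a cover by shrinking its members until they lie in $T$ and each vertex of $T$ lies in exactly two of them. The defect is unchanged and then equals $\sum_{K\in\mathcal F}(1-q(K))$. Second, if the union $L$ of two members is a clique, we can delete these members and remove $L$ from $T$. This does not increase the defect, since $q(L)\le1$. A trimmed cover is *reduced* if the second operation does not apply.

**Lemma 6.** *Let $q\in QSTAB(G)$. For every odd cover there is one with plain members only and with no larger defect.*

*Proof.* Among the odd covers with no larger defect, choose $(\mathcal F,T)$ with the fewest members and, subject to this, with the fewest skew members. We may assume that it is trimmed, and then it is reduced.

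Suppose that $K$ is a skew member. Let $B=B(K)$, let $h$ be the number of hubs that meet $B$, and let $N$ be the number of members that meet $B$. We have $N\ge3$, since otherwise $K$ would lie in another member.

Every skew member that meets $B$ has block $B$. Otherwise Lemma 5(b) would allow us to replace it and $K$ by two hubs. Hence each member that meets both $B$ and its complement lies in one of the $h$ hubs. No hub contains two members, because the cover is reduced.

We shall replace the $N$ members by the $h$ hubs and $N-h$ further plain cliques. By the previous paragraph, the vertices of $T\setminus B$ stay covered twice. If $T\cap B$ does too, we contradict the choice of the cover.

For type A, the three hubs suffice. For types B and C, define $w$ on the strip $S$ to be $1$ on $T\cap(X\cup Y)$, $2$ on $T\cap M$, and $0$ elsewhere. We must cover $w$ by $N-h$ cliques of $S$. As $S$ is perfect, it is enough to show that

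$$w(I)\le N-h\quad\text{for every stable set }I\subseteq T\text{ of }S. \tag{4}$$

*Type B.* Here $h=2$. The set $I$ is stable in $G$, so $N\ge\max\{3,2|I|\}$. If $I\cap M=\emptyset$, then $w(I)=|I|\le2$, and (4) follows.

Otherwise $I$ has exactly one vertex $m$ in the clique $(K\cap S)\cup M$, and $m\in M$. Then $w(I)=|I|+1$ and $K\cap I=\emptyset$. Thus $N\ge2|I|+1$, which gives (4) if $|I|\ge2$. If $I=\{m\}$, then $N\ge4$, because $m$ is not adjacent to the links in $K$.

*Type C.* Here $h=1$. Exactly $2|I\cap M|$ members meet $I\cap M$, and they avoid $I\setminus M$. Let $g=N-2|I\cap M|$ count the other members that meet $B$. We need $g\ge|I\setminus M|+1$. This is clear if $|I\setminus M|=1$.

Suppose that $I\subseteq M$ and $g=0$. Then $K$ contains a vertex $m\in I$. This vertex has neighbors in both $X$ and $Y$, so it is adjacent to all other vertices of $M$. Hence $I=\{m\}$ and $N=2$, which is impossible.

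Finally, suppose that $I\setminus M=\{a,b\}$ and $g\le2$. Then $g=2$, and both of these members contain $a$ and $b$. They do not both lie in the hub, so one of them contains a vertex of $M$. It follows that every vertex of $M$ is adjacent to $a$ or to $b$. Hence $I\cap M=\emptyset$, and again $N=2$. □

### Splitting the Capacity

Tutte [23] reduced degree-constrained problems to matchings by copying nodes. We copy hubs, strips and some blocks $k$ times. The main point is that a violated odd cover in the large graph yields an odd cover of $G$ with defect below $1/k$.

**Lemma 7.** *Let $q\in QSTAB(G)$. If $k$ is odd, assume that every odd cover has defect at least $1/k$. Let $\mathcal B$ be a set of pairwise disjoint blocks with $q(B)\le2$ for all $B\in\mathcal B$. Then $kq$ is a convex combination of vectors $x\in\mathbb Z^V_{\ge0}$ that satisfy $x(K)\le k$ for all plain cliques and for all cliques contained in a block of $\mathcal B$.*

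*Proof.* The *pieces* are the graphs $G[B]$ for $B\in\mathcal B$ and the strips outside these blocks. On each piece $Q$, the vector $q$ lies in $STAB(Q)$, by Lemma 2 or by perfection. The *ports* of a strip are its nonempty ends, and the ports of $G[B]$ are the nonempty sets $B\cap C_u$. Each port belongs to a node, and each hub is the disjoint union of the ports at its node.

*Step 1: the graph $G_k$.* Take copies $Q^1,\dots,Q^k$ of each piece $Q$. For each port $D$ and each $j$, add vertices $t_D^j$ and $s_D^{j,1},\dots,s_D^{j,k}$. Make the following sets cliques:

- the set $D^j\cup\{t_D^j\}$, where $D^j$ is the copy of $D$ in $Q^j$;
- the *row* $\{t_D^j,s_D^{j,1},\dots,s_D^{j,k}\}$;
- for each node $u$ and each $1\le i\le k$, the *column* $\{s_D^{j,i}\mid D\text{ a port at }u,\ 1\le j\le k\}$.

The resulting graph $G_k$ is a composition of strips in which the new vertices are links. Hence it is quasi-line. Let $q_k$ agree with $q$ on each copy of a piece, and put

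$$q_k(t_D^j)=1-q(D),\qquad q_k(s_D^{j,i})=q(D)/k.$$

The same construction with a single copy defines $G_1$ and $q_1$.

The *extended copy* $\hat Q^j$ is the union of the graph $Q^j$ with the cliques of the first two kinds that belong to its ports. The extended copies and the columns are called *parts*. Every clique of $G_k$ is a clique of a part.

On each part, $q_k$ is a convex combination of stable sets of that part. For a column at $u$, this holds because its weight is $q(C_u)\le1$. For $\hat Q^j$, draw a random stable set of $Q^j$ with mean $q$. For each port $D$, add $t_D^j$ if the set misses $D^j$, and add a uniformly chosen $s_D^{j,i}$ otherwise. In particular, $q_k\in QSTAB(G_k)$.

*Step 2: it suffices to show that $q_k\in STAB(G_k)$.* The rows and the cliques $D^j\cup\{t_D^j\}$ have weight one. So each stable set $I$ in a convex decomposition of $q_k$ meets all of them. Therefore $I$ meets $D^j$ if and only if it contains some $s_D^{j,i}$.

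Let $x$ count, for each vertex of $G$, its copies in $I$. Then $x(K)\le k$ for each clique $K$ of a piece. Moreover, $x(C_u)$ is the number of columns at $u$ that meet $I$, so it is at most $k$. These vectors $x$ average to $kq$, as required.

*Step 3: a violated cover.* Suppose that $q_k\notin STAB(G_k)$. Then this also holds on some component $\Gamma$ of $G_k$. The component contains a nonempty column, since otherwise it lies in a copy of a piece.

Add to $\Gamma$ a disjoint 5-cycle, and a vertex adjacent to this column and to two consecutive vertices of the cycle. Give the new vertices weight zero. The new graph is connected and quasi-line, and it is not a fuzzy circular interval graph. By Theorem 2 it has an odd cover with defect less than one. Deleting the new vertices gives such a cover $(\mathcal F,T)$ of $G_k$. Trim it, and assign each member to one part of which it is a clique.

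*Step 4: parity.* Let $\Pi$ and $\Pi'$ be two extended copies of the same piece, or two columns at the same node. We claim that the numbers of members assigned to them have the same parity.

For this step only, enlarge the members as follows. A member assigned to a column becomes the whole column. A member that is assigned to an extended copy and contains an $s$-vertex becomes the whole row. The other members are unchanged. Write $\bar K$ for the enlarged member $K$, and let $O$ be the set of vertices lying in an odd number of enlarged members. Each vertex of $O$ has been added to some member. Hence

$$\sum_{K\in\mathcal F}\bigl(1-q_k(\bar K)\bigr)+q_k(O)\ \le\ \sum_{K\in\mathcal F}\bigl(1-q_k(K)\bigr)\ <\ 1. \tag{5}$$

The parts $\Pi$ and $\Pi'$ are disjoint, and there is a natural weight-preserving isomorphism between them. Corresponding vertices lie in equally many enlarged members assigned to the remaining parts.

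Transfer the enlarged members of $\Pi'$ to $\Pi$. Together with those of $\Pi$, they form a family $\mathcal G$. Let $O'$ be the set of vertices that $\mathcal G$ covers an odd number of times. For each vertex of $O'$, either it or its counterpart in $\Pi'$ lies in $O$. So (5) gives

$$\sum_{L\in\mathcal G}\bigl(1-q_k(L)\bigr)+q_k(O')<1 .$$

For a stable set $I$ of $\Pi$, the number $\sum_{L\in\mathcal G}(1-|I\cap L|)+|I\cap O'|$ is a nonnegative integer with the parity of $|\mathcal G|$. On $\Pi$, the vector $q_k$ is an average of stable sets. Thus $|\mathcal G|$ is even, which proves the claim.

*Step 5: a random copy of $G_1$.* Select one extended copy of each piece and one column at each node, independently and uniformly. Select a vertex if all parts containing it are selected. The selected vertices induce a copy of $G_1$. Let $T_1$ consist of the selected vertices of $T$. Let $\mathcal F_1$ consist of the members assigned to selected parts, restricted to the selected vertices. Then $\mathcal F_1$ covers $T_1$ twice.

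By Step 4, we have $|\mathcal F|\equiv k|\mathcal F_1|\pmod 2$ for every selection. Hence $k$ is odd, and $(\mathcal F_1,T_1)$ is always an odd cover.

Each member, and each vertex other than an $s$-vertex, is selected with probability $1/k$. An $s$-vertex is selected with probability $1/k^2$, and its weight under $q_1$ is $k$ times its weight under $q_k$. Therefore

$$\mathbb E\bigl[\,|\mathcal F_1|-2q_1(T_1)\,\bigr]=\frac{|\mathcal F|-2q_k(T)}{k}<\frac1k .$$

So $G_1$ has an odd cover of defect less than $1/k$, and we may take it to be reduced.

*Step 6: back to $G$.* Suppose that this cover covers $t_D$ or $s_D$. The two members containing that vertex do not have a clique as their union. It follows that both $t_D$ and $s_D$ are covered, and that they lie in exactly three members. These are $\{t_D,s_D\}$, a set $D'\cup\{t_D\}$ with $D'\subseteq D$, and a subset of a column.

Delete the first two members, and replace $s_D$ by $D'$ in the third. This removes two members, and it removes covered vertices of total weight $q_1(t_D)+q_1(s_D)=1$. So the defect is unchanged.

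Once this has been done for all such ports, each member is a clique of a piece or a subset of a hub. Each remaining covered vertex still lies in two different members, because ports at the same node are disjoint. We have found an odd cover of $G$ with defect less than $1/k$, and $k$ is odd. This contradicts the hypothesis. □

Lemma 7 handles disjoint blocks only. By Lemma 5(b), however, the inequalities of two different overlapping blocks cut off disjoint regions. This situation is known to help in integrality proofs, see for example [19], and we exploit it at a vertex. Let $P$ now denote the polytope defined by $x\ge0$ and $x(K)\le k$ for the plain cliques.

**Theorem 4.** *Let $G$ be a composition of strips. If $k$ is even, then $STAB_k(G)=k\,QSTAB(G)$. If $k$ is odd, then $STAB_k(G)$ is obtained from $k\,QSTAB(G)$ by adding* (3) *for the odd covers with plain members. In both cases, $STAB_k(G)=P_I\cap k\,QSTAB(G)$.*

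*Proof.* Let $R$ be the polytope given by the stated inequalities. Since (3) is valid for $P_I$ when the members are plain, we have

$$STAB_k(G)\subseteq P_I\cap k\,QSTAB(G)\subseteq R.$$

It remains to show that each vertex $z$ of $R$ is integral. Put $q=z/k$. If $k$ is odd, then every odd cover has defect at least $1/k$, by Lemma 6.

Call a block *active* if it equals $B(K)$ for a skew clique $K$ with $z(K)=k$. By Lemma 5(a), each active block $B$ has $q(B)\le2$. Let $\mathcal B$ be a maximal set of pairwise disjoint active blocks. By Lemma 7, $z$ is a convex combination of integer vectors of the kind described there. Let $x$ be one that has a positive coefficient.

All these vectors lie in $P_I$. So they satisfy every inequality defining $R$, except possibly those of the skew cliques whose block is not in $\mathcal B$. Apart from these exceptions, each inequality that is tight at $z$ is therefore tight at $x$.

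Now let $K'$ be a skew clique with $z(K')=k$ and $B(K')\notin\mathcal B$. By maximality, $B(K')$ meets a block $B(K)\in\mathcal B$ with $z(K)=k$. Lemma 5(b) gives

$$d=\chi^{C_u}+\chi^{C_v}-\chi^K-\chi^{K'}\ge0 .$$

Since $0\le dz=z(C_u)+z(C_v)-2k\le0$, both hubs are tight at $z$, and $z$ vanishes on the support of $d$. The same then holds for $x$. Together with $x(K)=k$, this gives $x(K')=k$.

Thus every defining inequality that is tight at the vertex $z$ is tight at $x$. Hence $z=x$. □

For a line graph all strips are links, and $P_I$ is the $b$-matching polytope of Edmonds [6] with $b=k\mathbf 1$. We obtain the following extension of [4] to every $k$.

**Corollary 1.** *Let $H$ be a loopless multigraph. Consider the vectors $x\in\mathbb Z_{\ge0}^{E(H)}$ with $x(\delta(u))\le k$ for every node $u$ and $x(E[U])\le k$ for every set $U$ of three nodes. Their convex hull is described by nonnegativity, these constraints, and the inequalities $x(E[U])\le\lfloor k|U|/2\rfloor$ for $U\subseteq V(H)$.*

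## 5 The Answer for Quasi-Line Graphs

We can now put the two cases together.

**Theorem 5.** *For every quasi-line graph $G$ and every positive integer $k$, the system* (i)–(iii) *describes $STAB_k(G)$.*

*Proof.* Let $z$ satisfy (i)–(iii), and let $c\in\mathbb R^V$. Apply Lemma 1 until no nonlinear homogeneous pair is left. This gives a quasi-line spanning subgraph $G'$ with the same maximum $c$-weight of a $k$-packing.

Cliques of $G'$ are cliques of $G$. So the restriction of $z$ to each component of $G'$ satisfies (i)–(iii) for that component. Theorems 1, 3 and 4 give $z\in STAB_k(G')$. Hence $cz\le\max\{cx\mid x\in STAB_k(G)\}$. As $c$ was arbitrary, $z\in STAB_k(G)$. □

**Theorem 6.** *Given a quasi-line graph, rational vertex weights and a positive integer $k$ in binary, a maximum weight $k$-packing can be found in polynomial time.*

*Proof.* A nonlinear homogeneous pair can be found in polynomial time, if there is one [15, Lemma 13]. Lemma 1 is applied at most $|E|$ times. Each application is undone on a solution by solving a bipartite $b$-matching problem in the complement of $G'[A\cup B]$. We may thus assume that $G$ is a circular interval graph or a composition of strips. A representation can be computed in polynomial time, see [5] and [15, Section 6.1].

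In both cases $STAB_k(G)=P_I\cap k\,QSTAB(G)$. By the equivalence of separation and optimization [12], it suffices to solve one of these two problems for each of the two polytopes. To separate over $k\,QSTAB(G)$, we find a heaviest clique in each closed neighborhood, which is the complement of a bipartite graph. For circular interval graphs, separation over $P_I$ is [7, Theorem 3].

For compositions, we optimize over $P_I$ by replacing strips with matching gadgets, as is done for stable sets in [8]. On a proper strip, an integer point of $P$ is a sum of $k$ stable sets. Let $w_0,w_X,w_Y,w_{XY}$ be the largest weights of a stable set of the strip that is allowed to meet neither end, only $X$, only $Y$, or both. Put

$$g_X=w_X-w_0,\qquad g_Y=w_Y-w_0,\qquad \kappa=w_{XY}-w_X-w_Y+w_0 .$$

Suppose that the strip may use $\xi\le k$ units on $X$ and $\eta\le k$ units on $Y$. Let $\theta$ count the stable sets that are allowed to meet both ends. Then the best contribution of the strip is

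$$kw_0+g_X\xi+g_Y\eta+\max\bigl\{\kappa\theta\ \big|\ \max\{0,\xi+\eta-k\}\le\theta\le\min\{\xi,\eta\}\bigr\}.$$

Let $u$ and $v$ be the nodes of $X$ and $Y$. Add new nodes $a,b$, and edges $ua,va$ of weights $g_X,g_Y$. If $\kappa\ge0$, add an edge $uv$ of weight $g_X+g_Y+\kappa$. If $\kappa<0$, add an edge $ub$ of weight $g_X+\kappa$. When all nodes have capacity $k$, this gadget has the same best contribution, up to the constant $kw_0$.

Links are kept as edges. We obtain a weighted $b$-matching problem, possibly with loops, which is solvable in polynomial time [21, Chapters 32 and 36]. □

## 6 Claw-Free Graphs

Fix $k\ge2$. We construct a gadget that behaves like an edge whose value can only be $0$ or $k$. It is modeled on the antihat strips of Chudnovsky and Seymour [3].

The graph $W$ consists of a vertex $h$, adjacent to all others, and three cliques

$$A=\{a_0,\dots,a_{k-1}\},\qquad B=\{b_0,\dots,b_{k-1}\},\qquad D=\{d_1,\dots,d_{k-1}\}.$$

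The vertices $a_i$ and $b_j$ are adjacent if and only if $i=j\ge1$. The vertex $d_i$ is adjacent to $a_j$ and to $b_j$ if and only if $j\ne i$. For $k=2$, this is the 5-wheel. The *marked* cliques are obtained by adding $h$ to each of

$$A,\quad B,\quad A-a_i+d_i,\quad B-b_i+d_i,\quad D-d_i+a_i+b_i\qquad(1\le i<k).$$

**Lemma 8.** *Exactly two $k$-packings of $W$ have value $k$ on all marked cliques, namely $k\chi^{\{h\}}$ and $\chi^{W-h}$.*

*Proof.* A clique of $W-h$ that meets both $A$ and $B$ lies in some $D-d_i+a_i+b_i$. Any other clique of $W-h$ has at most one vertex of each index. So these cliques have at most $k$ vertices, and both vectors have the stated properties.

Conversely, let $x$ have value $k$ on all marked cliques. The first four kinds give $x(a_i)=x(d_i)=x(b_i)$ for $i\ge1$. The last kind then gives $x(D)+x(d_i)=k-x(h)$. So all $x(d_i)$ have a common value $\gamma$, and $x(h)=k-k\gamma$. It follows that $x(a_0)=x(b_0)=\gamma$ and that $\gamma\in\{0,1\}$. □

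**Theorem 7.** *For every fixed $k\ge2$, finding a maximum weight $k$-packing of a claw-free graph is NP-hard.*

*Proof.* Take an instance of 3-SAT with $n$ variables and $m\ge2$ clauses. We first build a multigraph $H$ with blue and red edges.

Start with nodes $u_0,\dots,u_n$ and a blue edge $u_nu_0$. Join $u_{i-1}$ and $u_i$ by two internally disjoint blue paths of length $2m$, one for each literal of the $i$-th variable. Every odd blue cycle consists of $u_nu_0$ and one path for each variable.

For the $j$-th clause, add a node and join it by red edges to the $j$-th inner node on the path of each of its literals. If necessary, add one more node so that the number $\nu$ of nodes is odd. Finally, join any two nodes that are not clause nodes by a red edge.

The graph $G$ has a vertex for each blue edge and a copy of $W$ for each red edge. The vertex of a blue edge $uv$ is put into sets $C_u$ and $C_v$. For a red edge $uv$, its copy of $A$ is put into $C_u$ and its copy of $B$ into $C_v$. Each $C_u$ is then made a clique.

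The graph $G$ is claw-free. The neighborhood of a blue edge is a union of two cliques. The same holds for a vertex of $A$, because its neighbors in $W\setminus A$ form a clique, and likewise for a vertex of $B$. The remaining vertices have all their neighbors in their own copy of $W$, which has no stable set of size three.

Let $\ell$ be the total number of marked cliques, and put

$$c=\sum_u\chi^{C_u}+2\sum_{L\text{ marked}}\chi^L .$$

We claim that the instance is satisfiable if and only if some $k$-packing has $cx\ge k(\nu+2\ell)-1$. The latter condition says that all marked cliques have value $k$ and that the cliques $C_u$ have total slack at most one.

Let $x$ be such a packing. Put $y(e)=x(e)$ for a blue edge, and $y(e)=x(A)=x(B)$ for a red edge. By Lemma 8 this is well defined, and red edges have value $0$ or $k$. We have $y(\delta(u))=x(C_u)\le k$ and $2y(E(H))\ge k\nu-1$. If the support of $y$ were bipartite, its smaller side would give $2y(E(H))\le k(\nu-1)<k\nu-1$. So the support contains an odd cycle. This cycle is blue, since an edge of value $k$ meets no other edge of the support.

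Declare a literal false if the cycle uses its path. Each clause node has $y$-degree at least $k-1>0$, so it meets a red edge of value $k$. The other end of this edge is not on the cycle. Hence the clause contains a true literal.

Conversely, take a satisfying assignment and the odd blue cycle through the paths of the false literals. Give its edges the values $\lfloor k/2\rfloor$ and $\lceil k/2\rceil$ alternately, beginning and ending with $\lfloor k/2\rfloor$. Match each clause node by a red edge to the path of one of its true literals. An even number of nodes is left, and we match them by red edges. Use $\chi^{W-h}$ on the gadgets of the matching edges and $k\chi^{\{h\}}$ on all other gadgets.

The support of this vector induces a disjoint union of a chordless cycle of length at least five, copies of $W-h$, and isolated vertices. So it is a $k$-packing. All marked cliques have value $k$, and the total slack of the cliques $C_u$ is at most one. □

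By a theorem of Karp and Papadimitriou [13], it follows that for fixed $k\ge2$ the polytopes $STAB_k(G)$ of claw-free graphs have no description by a class of inequalities that belongs to NP, unless NP = coNP.

The gadget $W$ contains an induced 5-wheel. This cannot be avoided unless P = NP.

**Corollary 2.** *For every fixed $k$, a maximum weight $k$-packing of a claw-free graph without an induced 5-wheel can be found in polynomial time.*

*Proof.* We treat each component separately. Fouquet [9] proved that in a connected claw-free graph with stability number at least three, every neighborhood contains an induced 5-cycle or is a union of two cliques. Such a component is therefore quasi-line, and Theorem 6 applies. In any other component, the support of a $k$-packing contains neither a stable set of size three nor a clique of size $k+1$. By Ramsey's theorem its size is bounded in terms of $k$, so all $k$-packings can be enumerated. □
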